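# Sample Complexity of the Augmented Best-Response Scheme for Stochastic GNE: The Exponent Is 5/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Hu proposed a distributed Douglas–Rachford scheme for stochastic generalized Nash equilibrium problems with partial-decision information. In iteration $k$, each player approximates an augmented best response by the last of $T_k$ stochastic subgradient steps. Their convergence theorem requires $\sum_k\gamma_kT_k^{-1/2}<\infty$, where $\gamma_k$ is the relaxation parameter, and they asked for a rate and a weaker sampling condition. We determine the worst-case sample complexity of the unmodified scheme up to a logarithm, for fixed step sizes and consensus gains, with the error measured by a gap function. Under their monotonicity and noise assumptions, with continuous expected costs and $\gamma_k$ bounded away from one, the averaged iterate has expected error $O(1/\sum_k\gamma_k)$ whenever $\sum_k\gamma_k((1+\ln T_k)/T_k)^{2/3}$ is bounded. Hence $O(\varepsilon^{-5/2}\ln(1/\varepsilon))$ samples suffice for accuracy $\varepsilon$. Conversely, for each small $\varepsilon$ we construct a two-player game in three variables that requires $\Omega(\varepsilon^{-5/2})$ samples, for every adaptive choice of $(\gamma_k,T_k)$ and every averaging of the iterates. The exponent $2/3$ is therefore optimal.

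## I. Introduction

In a stochastic generalized Nash equilibrium problem (SGNEP), players minimize interdependent expected costs subject to shared constraints. Under partial-decision information, each player maintains estimates of the others' decisions and exchanges them with its neighbors. Best-response methods suit this setting because much of the work is done locally between rounds of communication. A best response to an expected cost must, however, be estimated from samples.

Our subject is the augmented best-response scheme of Huang and Hu [1]. It combines Douglas–Rachford (DR) splitting with an inner stochastic subgradient loop, and it projects onto each local feasible set only once per iteration. It converges almost surely when $\sum_k\gamma_k(1-\gamma_k)=\infty$ and $\sum_k\gamma_kT_k^{-1/2}<\infty$. For constant $\gamma_k$, this forces at least order $K^3$ samples in $K$ iterations. The conclusion of [1] asks whether fewer samples suffice and what the convergence rate is.

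Several related methods have been analyzed. Forward–backward schemes with partial information appear in [2], [3]. A recent deterministic ADMM scheme has an $O(1/k)$ bound on squared successive differences in strongly monotone games [4]. Sample complexities for inexact best responses are known under contraction or potential assumptions [5], [6]. For monotone games, Cui and Shanbhag [7] approximate resolvents by stochastic approximation and obtain complexity $O(\varepsilon^{-(2a+1)})$, $a>1$, in a different error metric.

Other algorithms need only $O(\varepsilon^{-2})$ samples. Examples are centralized stochastic mirror-prox for the gap function [8] and communication sliding for distributed optimization [9], whose inner loop returns both its last and its averaged iterate. One might therefore expect the exponent for the scheme of [1] to be $2$ or $3$.

We show that it is $5/2$. First, we prove that the ergodic $O(1/\sum_k\gamma_k)$ rate of exact splitting persists when the sampling exponent $1/2$ is raised to $2/3$, up to a logarithm. Second, we construct games on which no schedule and no averaging can do better. Both results concern the worst case over games with uniformly bounded data, with step sizes and consensus gains that do not depend on the budget. The hard game does depend on the budget.

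The proofs borrow the sliding inequality of [9], the suffix argument of Shamir and Zhang [10], the usual ergodic analysis of splitting methods [11], and Hajek's drift method [12]. Lemma 2 is a game counterpart of the inclusion of $\epsilon$-subdifferentials in $\epsilon$-enlargements [13], in which the loss $\epsilon$ becomes $\epsilon^{2/3}$. That estimate and the matching construction are the new ingredients.

Sections II and III describe the problem and the scheme. Section IV gives the upper bound, Section V gives the lower bound, and Section VI concludes. The longer proofs are in the Appendix.

*Basic Notations:* $[a;b]$ is a vertical stack and $a_+$ is a positive part. $N_X$ and $\mathrm{Pj}_X$ are the normal cone of, and projection onto, a set $X$. We write $\|\psi\|_\Phi^2=\psi^T\Phi\psi$. A superscript $+$ marks the next outer iterate. The function $\ell(T)=(1+\ln T)/T$ is nonincreasing and at most $1$ on $[1,\infty)$.

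## II. Problem Formulation

### A. Stochastic Game and Error Measure

Player $i\in\{1,\dots,N\}$ chooses $x_i\in\mathcal X_i\subset\mathbb R^{n_i}$ to minimize $\mathbb J_i(x_i;x_{-i})=\mathbb E[J_i(x_i;x_{-i},\xi_i)]$. Put $n=\sum_in_i$ and $\mathcal X=\prod_i\mathcal X_i$. The feasible set is $\tilde{\mathcal X}=\{x\in\mathcal X:Ax\le\bar c\}$, where $A=[A_1,\dots,A_N]$ has $m$ rows.

**Assumption 1.** Each $J_i(\cdot;\cdot,\xi_i)$ is continuous, and convex in $x_i$. Each $\mathbb J_i$ is finite and continuous on $\mathbb R^n$. Each $\mathcal X_i$ is nonempty, compact and convex, and lies in a box $\mathcal X_i^B$, that is, a product of compact intervals.

The pseudogradient is $\mathbb F(x)=\prod_i\partial_{x_i}\mathbb J_i(x_i;x_{-i})$. A variational equilibrium (v-SGNE) is a solution of the variational inequality for $\mathbb F$ on $\tilde{\mathcal X}$. We measure accuracy by the dual gap function plus infeasibility:

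$$
\mathrm{Err}(x)=\sup_{u\in\tilde{\mathcal X},\ g\in\mathbb F(u)}\langle g,x-u\rangle_++\mathrm{dist}(x,\mathcal X)+\|(Ax-\bar c)_+\|.
$$

For monotone $\mathbb F$, Minty's lemma shows that $\mathrm{Err}$ vanishes exactly at the v-SGNEs.

### B. Network Formulation

The players communicate over a connected undirected graph with incidence matrix $B$ and Laplacian $L=BB^T$. Write $B_n=B\otimes I_n$, and define $B_m,L_n,L_m$ likewise.

Player $i$ stores $y_i\in\mathbb R^n$, consisting of its decision $y_i^i$ and its estimates $y_i^{-i}$. For $\mathbf y=[y_1;\dots;y_N]$, put

$$
\mathcal R\mathbf y=[y_1^1;\dots;y_N^N],\qquad \tilde{\mathbb F}(\mathbf y)=\prod_i\partial_{y_i^i}\mathbb J_i(y_i^i;y_i^{-i}),\qquad |\mathbf y|_L^2=\mathbf y^TL_n\mathbf y.
$$

The state $\psi=[\mathbf y;\boldsymbol\lambda;\boldsymbol\mu;\mathbf z]$ also contains local multipliers $\boldsymbol\lambda$ and edge multipliers $\boldsymbol\mu,\mathbf z$. Let $\Lambda$ be block diagonal with blocks $A_i$, and let the $N$ blocks of $\mathbf c\in\mathbb R^{mN}$ sum to $\bar c$.

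The *design parameters* are consensus gains $\rho>0$, $\rho_z\ge0$ and positive diagonal step matrices $\boldsymbol\tau_1,\dots,\boldsymbol\tau_4$, each with one scalar per player or edge. In particular, $\boldsymbol\tau_1$ has blocks $\tau_{1i}I_n$. Following [1], define

$$
D=\frac12\begin{bmatrix}\rho L_n&(\Lambda\mathcal R)^T&B_n&0\\-\Lambda\mathcal R&\rho_zL_m&0&B_m\\-B_n^T&0&0&0\\0&-B_m^T&0&0\end{bmatrix},\qquad
\Phi=\begin{bmatrix}\boldsymbol\tau_1^{-1}&0&0&0\\-\Lambda\mathcal R&\boldsymbol\tau_2^{-1}&0&0\\-B_n^T&0&\boldsymbol\tau_3^{-1}&0\\0&-B_m^T&0&\boldsymbol\tau_4^{-1}\end{bmatrix}-D,
$$

$$
\mathcal B\psi=D\psi+[\mathcal R^TN_{\mathcal X}(\mathcal R\mathbf y);N_{\mathbb R_+^{mN}}(\boldsymbol\lambda);0;0].
$$

**Assumption 2.** The symmetric matrix $\Phi$ is positive definite, and some $\psi^*$ satisfies

$$
0\in D\psi^*+[\mathcal R^T\tilde{\mathbb F}(\mathbf y^*);\mathbf c;0;0]+\mathcal B\psi^*.\tag{1}
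$$

In [1], the solvability of (1) follows from a constraint qualification and the existence of a v-SGNE.

**Assumption 3.** At least one of the following holds.

(i) The operator $\mathcal R^T\tilde{\mathbb F}+\frac\rho2L_n$ is monotone.

(ii) $\mathbb F$ is $\eta$-strongly monotone and $\theta_1$-Lipschitz, $\tilde{\mathbb F}$ is $\theta_2$-Lipschitz, and $\rho\sigma_1/2\ge(\theta_1+\theta_2)^2/(4\eta)+\theta_2$. Here $\sigma_1$ is the smallest positive eigenvalue of $L$.

## III. The Augmented Best-Response Scheme

The following is the algorithm of [1], including its inner solver, in matrix form. Let $\mathcal F_k$ be the history before iteration $k$, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. A *schedule* consists of $\mathcal F_k$-measurable numbers $\gamma_k\in(0,1]$ and integers $T_{i,k}\ge1$. Put $\Gamma_K=\sum_{k<K}\gamma_k$.

**Algorithm 1.** From a deterministic $\tilde\psi_0$, repeat for $k=0,1,\dots$:

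1. Let $\mathbf q$ be $\boldsymbol\tau_1$ times the first block of $\Phi\tilde\psi_k$. Player $i$ sets $y_i^{-i}=q_i^{-i}$ and $v_0=\tilde y_i^i$. Using a fresh sample for each $g_t\in\partial_{x_i}J_i(v_t;y_i^{-i},\xi_{i,t})$, it iterates
$$
v_{t+1}=\mathrm{Pj}_{\mathcal X_i^B}\Big(v_t-\frac{2\tau_{1i}}{t+2}\hat g_t\Big),\qquad \hat g_t=g_t+\frac{v_t-q_i^i}{\tau_{1i}}.\tag{2}
$$
It returns $y_i^i=v_{T_{i,k}}$. Write $w_i=(q_i^i-y_i^i)/\tau_{1i}$.

2. Complete $\mathbf y$ to the solution $\psi_k$ of $(\Phi+D)\psi_k=\Phi\tilde\psi_k-[\mathcal R^Tw;\mathbf c;0;0]$.

3. Compute $\bar\psi_k=(I+\Phi^{-1}\mathcal B)^{-1}(2\psi_k-\tilde\psi_k)$. This projects once onto each $\mathcal X_i$.

4. Set $\tilde\psi_{k+1}=\tilde\psi_k+2\gamma_k(\bar\psi_k-\psi_k)$.

For the analysis we regard (2) as continued for all $t$.

**Assumption 4.** Given the past, the mean of $g_t$ lies in $\partial_{x_i}\mathbb J_i(v_t;y_i^{-i})$. For $t\ge1$, $\mathbb E_k\|\hat g_t\|^2\le G^2(1+\|\tilde\psi_k\|^2)$.

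## IV. Convergence Rate Analysis

The analysis in [1] bounds the distance from $v_T$ to the exact best response by $O(T^{-1/2})$. We use instead an approximate subgradient inequality for the *mean* of $v_T$, whose error is $O(\ell(T))$.

**Lemma 1.** Run (2) with step $\tau$, center $q$ and conditionally unbiased subgradients of a convex function $f$, on a box $X$ of diameter $R_X$. Suppose $\mathbb E\|\hat g_t\|^2\le G_0^2$ for $t\ge1$. Put $\check v=\mathbb Ev_T$ and $\Omega=\tau G_0^2+R_X^2/\tau$. Then, for all $u\in X$,

$$
f(u)\ge f(\check v)+\frac1\tau\langle q-\check v,u-\check v\rangle+\frac1{2\tau}\mathbb E\|v_T-\check v\|^2-5\Omega\,\ell(T).
$$

*Proof.* See Appendix A.

This inequality concerns unilateral deviations, whereas monotonicity concerns joint ones. The next lemma connects the two.

**Lemma 2.** Suppose Assumptions 1 and 3 hold, and let $\varsigma>0$. For $\mathbf y\in\mathbb R^{nN}$ and $u\in\mathbb R^n$, put $\mathbf h=\mathbf y-\mathbf 1\otimes u$ and

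$$
\Delta_\alpha=\frac1\alpha\sum_i\big[\mathbb J_i(y_i^i;y_i^{-i})-\mathbb J_i(y_i^i-\alpha h_i^i;y_i^{-i})+\mathbb J_i(u_i;u_{-i})-\mathbb J_i(u_i+\alpha h_i^i;u_{-i})\big].
$$

There is a constant $C$, depending only on $\varsigma$, $\rho$ and the graph, such that

$$
\Delta_\alpha+(\rho/2+\varsigma)|\mathbf y|_L^2\ge-C\alpha^2\|\mathbf h\|^2\qquad(0<\alpha\le1/4).
$$

*Proof.* See Appendix B.

Testing Lemma 1 at relative distance $\alpha$ costs $\ell(T)/\alpha$. Balancing this against $\alpha^2$ gives the exponent $2/3$.

**Theorem 1.** Suppose Assumptions 1–4 hold. Let the schedule be deterministic, with $\gamma_k\le\bar\gamma<1$, and put $T_k=\min_iT_{i,k}$. If

$$
\sum_{k<K}\gamma_k\,\ell(T_k)^{2/3}\le\Theta,\tag{3}
$$

then $\hat x_K=\Gamma_K^{-1}\sum_{k<K}\gamma_k\mathcal R\bar{\mathbf y}_k$ satisfies $\mathbb E\,\mathrm{Err}(\hat x_K)\le C/\Gamma_K$.

The constant depends only on $\Theta$, $\bar\gamma$, the graph, the design parameters, $A$, $\mathbf c$, the boxes, and upper bounds for

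$$
G,\qquad\|\tilde\psi_0\|,\qquad\|\psi^*\|,\qquad\sup\{\|g\|:g\in\mathbb F(u),\ u\in\mathcal X\}.\tag{4}
$$

*Proof.* See Appendix C.

**Remark 1.** If no $\mathbb J_i$ depends on $x_{-i}$, the same proof allows the exponent $1$ in (3). The loss from $1$ to $2/3$ thus comes from interaction through the costs.

## V. A Hard Two-Player Game

### A. The Game

Take two players joined by one edge, with $A=0$ and $\mathbf c>0$. The shared constraint is then vacuous, and $(\boldsymbol\lambda,\mathbf z)$ does not affect the decisions.

Fix any design parameters with $\Phi\succ0$. We may assume $\tau_{11}=1$. Indeed, multiplying the costs, $\rho$, $\boldsymbol\tau_3$ and $\boldsymbol\mu$ by a positive constant and dividing $\boldsymbol\tau_1$ by it preserves the assumptions and the decisions. It changes $\mathrm{Err}$ by at most a constant factor.

Player 1 chooses $x_1\in\mathbb R^2$, which we describe in the orthonormal coordinates $s=(x_{11}+x_{12})/\sqrt2$ and $p=(x_{11}-x_{12})/\sqrt2$. Player 2 chooses $r\in\mathbb R$. Joint decisions are written $(s,p,r)$. The game $\mathcal G_\vartheta$ has

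$$
\mathcal X_1=\{|s|\le R,\ p=0\},\qquad\mathcal X_2=[-R,R],
$$

$$
\begin{aligned}
J_1&=\delta\Big[\tfrac12(\vartheta^2+\vartheta^4)s^2-\vartheta^2sr+\vartheta p(s-2r)+p^2+p_+^2+\tfrac12(s-3)_+^2\Big]+(\xi-\beta)p,\\
J_2&=\delta\Big[\tfrac12(\vartheta^2+\vartheta^4)r^2-\vartheta^2sr\Big].
\end{aligned}
$$

The samples of $\xi$ are independent uniform signs. Since $\mathcal X_1$ is a diagonal segment, every box containing it contains $\{|s|+|p|\le R\}$. We start from $\tilde y_1=\tilde y_2=(1,0,1)$ with zero multipliers.

In this section and in Appendices D–G, the positive constants $c,C$ depend only on the design parameters. We first choose $\beta\ge1$ large. We then choose $\delta\le\min\{\beta^{-2},\rho/3\}$ small and $R$ large, both depending on $\beta$. Finally, $0<\vartheta\le\vartheta_0$, where $\vartheta_0\le1$ is small in terms of $\beta$ and $\delta$. Only $\vartheta$ will vary with the budget.

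*1) Assumptions verification.* Let $(s,p,r+e_1)$ be an increment of player 1's vector. Let $s+e_2$ and $r$ be the increments of the first and last entries of player 2's vector. The function $h(p)=3p+|p|$, which is the derivative of $p^2+p_+^2$, has slopes in $[2,4]$. The monotonicity product of $\mathcal R^T\tilde{\mathbb F}$, divided by $\delta$, is therefore at least

$$
(\vartheta(s-r)+p)^2+p^2+\vartheta^4(s^2+r^2)-\vartheta^2(se_1+re_2)-2\vartheta pe_1\ \ge\ -\tfrac54(e_1^2+e_2^2).
$$

Since $\delta\le\rho/3$, Assumption 3(i) holds. The operator is continuous, hence maximally monotone, as required in [1].

Taking $e_1=e_2=0$ shows that $\mathbb F$ is strongly monotone. Its value $\mathbb F(0)=(0,-\beta,0)$ is normal to $\mathcal X$. Thus $x^*=0$ is the unique equilibrium, and $\psi^*=0$ solves (1). Assumptions 1 and 4 are immediate. For fixed boxes, the quantities (4) and the Lipschitz constant of $\mathbb F$ are bounded uniformly in $\vartheta$.

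*2) Informal mechanism.* Along the line $s=r$, the restoring force has order $\vartheta^4$. The outer iteration drives the last inner iterate of $p$ to zero on average, but $s$ responds to a weighted mean of all inner iterates of $p$. The kink of $h$ separates these two quantities by order $T^{-1/2}$.

The resulting force $\vartheta T^{-1/2}$ exceeds the restoring force unless $T\gtrsim\vartheta^{-6}$. About $\vartheta^{-4}$ such iterations are needed, so reaching error $\vartheta^4$ costs $\vartheta^{-10}$ samples. We now prove this for arbitrary schedules.

### B. Dynamics of the Scheme

For one coordinate, let $X\in\mathbb R^3$ be the part of $\tilde\psi$ formed by the owner's copy, the other player's estimate and the edge multiplier. Let $q,w$ be the owner's entries in Step 1. Call the coordinate *free* if the projection in Step 3 leaves it unchanged, and *pinned* if the projection sets it to zero. Put $\mathbf e=(1,1,0)^T$ and $\kappa=2/(\tau_{11}^{-1}+\tau_{12}^{-1})$.

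**Lemma 3.** The following hold in suitable norms that depend only on the design parameters.

(a) For a free coordinate there is a linear decomposition $X=\sigma\mathbf e+E$, with $E=0$ when $X$ is a multiple of $\mathbf e$, such that

$$
\sigma^+=\sigma-\kappa\gamma w,\qquad\|E^+\|\le(1-c\gamma)\|E\|+C\gamma|w|,\qquad\|E^+-E\|\le C\gamma(\|E\|+|w|).
$$

The entries of $\tilde{\mathbf y}$ and $\mathbf q$ for this coordinate lie within $C\|E\|$ of $\sigma$. Those of $\mathbf y$ and $\bar{\mathbf y}$ lie within $C(\|E\|+|w|)$ of $\sigma$.

(b) For the pinned coordinate $p$ there are a vector $\mathbf f$ with $f_1>0$ and a linear functional $\varphi$ such that, for every real $\omega$,

$$
|q-\omega|\le C\|X-\omega\mathbf f\|,\qquad\|X^+-\omega\mathbf f\|\le(1-c\gamma)\|X-\omega\mathbf f\|+C\gamma|w-\omega|,
$$

$$
\|X^+-X\|\le C\gamma\|X-w\mathbf f\|,\qquad\varphi(X^+-X)=\gamma(q-w).
$$

*Proof.* See Appendix D.

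We use superscripts for the three coordinates, and write $s_t,p_t,r_t$ for their inner iterates. Define

$$
U=\sigma^s+\sigma^r,\qquad\mathcal E=\|E^s\|+\|E^r\|,
$$

$$
\omega=-\beta+\delta\vartheta(\sigma^s-2\sigma^r),\qquad\mathcal D=\|X^p-\omega\mathbf f\|+\delta^{-2}\vartheta\mathcal E.
$$

Initially $U_0=2$. Let $k_*$ be the first $k$ with $U_k<1$.

**Lemma 4.** For every schedule and every $k\le k_*$,

$$
-5\le\sigma^s\le4,\quad0\le\sigma^r\le5,\quad\mathcal E\le C\delta,\quad\|X^p+\beta\mathbf f\|\le C+C\beta e^{-c\Gamma_k}.
$$

In each iteration $k<k_*$, the box projections are inactive, $s$ and $r$ are free, $|p_t|\le C\beta^2$, and $|w^s|+|w^r|\le C\delta$. Moreover, all copies and inner iterates of $s$, and the next value of $\sigma^s$, lie within $1/10$ of $\sigma^s$. The same holds for $r$.

*Proof.* See Appendix E.

For a sequence $(a_t)_{t\ge0}$, define the weighted averages

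$$
(Wa)_0=0,\qquad(Wa)_t=\frac2{t(t+1)}\sum_{j<t}(j+1)a_j\quad(t\ge1).
$$

Call iteration $k$ *critical* if $k<k_*$ and $U_k<1.9$. Below, $\|\cdot\|_{2}$ is the $L^2$ norm conditional on $\mathcal F_k$.

**Lemma 5.** There are $a_0,c_1,C_1>0$, depending only on the design parameters, with the following property. In a critical iteration, put $T=T_{1,k}$ and $M=(T+1)^{-1/2}+\mathcal D+\delta^{-2}\vartheta^3$. Then

$$
\|w^s+w^r-\delta\vartheta(Wp)_T\|_2\le C\delta^3\vartheta M,\qquad\|p_T-(Wp)_T\|_2\le C\beta M,\tag{5}
$$

$$
\mathbb E_k\mathcal D^+-\mathcal D\le\gamma\big(C_1T^{-1/2}-c_1\mathcal D+C\sqrt\delta M\big),\qquad\|\mathcal D^+-\mathcal D\|_2\le C\gamma M,\tag{6}
$$

$$
\mathbb E_k[p_T-(Wp)_T]\ge\delta a_0\big(2C_1T^{-1/2}-\tfrac12c_1\mathcal D\big)-C\delta^{3/2}M.\tag{7}
$$

*Proof.* See Appendix F.

### C. The Lower Bound

**Theorem 2.** Fix any design parameters as in Section V-A. There are $\beta,\delta,R,c>0$ such that, for every $S\ge1$, some game $\mathcal G_\vartheta$ has the following property.

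Run Algorithm 1 from the stated initial point, with any boxes and any schedule. Let $\mathcal C_S$ be the convex hull of the points $\mathcal R\tilde{\mathbf y}_k$, $\mathcal R\mathbf y_k$ and $\mathcal R\bar{\mathbf y}_k$ over all $k$ with $\sum_{j<k}\gamma_jT_{1,j}\le S$. With probability at least $1-e^{-S^{1/10}}$, every $x\in\mathcal C_S$ satisfies

$$
\|x-x^*\|\ge\tfrac12\qquad\text{and}\qquad\mathrm{Err}(x)\ge cS^{-2/5}.
$$

*Proof.* See Appendix G.

Since $\gamma_j\le1$, the set $\mathcal C_S$ contains every average of iterates computed with $S$ samples. It also contains the output suggested in [1], which comes from one further inner loop of arbitrary length. On the same games, centralized stochastic mirror-prox has expected gap $O(S^{-1/2})$ uniformly in $\vartheta$ [8]. The slower rate is thus a property of the scheme.

Let $\mathfrak G$ be the class of games satisfying Assumptions 1–4 with the network, design parameters, constraints and initial point above, with fixed boxes, and with (4) bounded by a constant large enough to include every $\mathcal G_\vartheta$.

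**Corollary 1.** (a) With $S$ samples per player, the smallest worst-case expected error on $\mathfrak G$, over all schedules and all convex combinations of the iterates, lies between $cS^{-2/5}$ and $C\ell(S)^{2/5}$. The constants do not depend on $S$.

(b) Let $\gamma_k=\frac12(k+1)^{-a}$ and $T_{i,k}=\lceil(k+1)^b\rceil$, with $0\le a<1$ and $b\ge0$. The worst-case expected error of $\hat x_K$ on $\mathfrak G$ is $O(1/\Gamma_K)$ if $a+2b/3>1$. It is not $O(1/\Gamma_K)$ if $a+2b/3<1$.

*Proof.* (a) The lower bound follows from Theorem 2. For the upper bound, take $\gamma_k=1/2$, $T=\lceil S^{3/5}(1+\ln S)^{2/5}\rceil\le S$ and $K=\lfloor S/T\rfloor$. Then $K\ell(T)^{2/3}\le1$, and Theorem 1 gives error $O(T/S)$.

(b) If $a+2b/3>1$, the sum (3) is bounded uniformly in $K$. Otherwise apply Theorem 2 with $S$ of order $K^{1-a+b}$. We have $\Gamma_K\asymp K^{1-a}$, and $\frac25(1-a+b)<1-a$ exactly when $a+2b/3<1$. ∎

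The schedule in (a) gives the same upper bound on every network covered by Theorem 1. The condition in [1] corresponding to (b) is $a+b/2>1$.

## VI. Conclusion and Future Directions

For fixed design parameters, the worst-case sample complexity of the augmented best-response scheme in the gap function lies between order $\varepsilon^{-5/2}$ and order $\varepsilon^{-5/2}\ln(1/\varepsilon)$. With constant relaxation in $(0,1)$, inner loops of length $k^b$ preserve the uniform $O(1/K)$ rate for $b>3/2$ and lose it for $b<3/2$.

We have not determined whether the logarithm is necessary. The lower bound uses Assumption 3(i), so a faster rate may hold under 3(ii). It does not cover design parameters that vary with the budget, and it does not rule out almost sure convergence on each fixed game under weaker sampling conditions.

## Appendix

### A. Proof of Lemma 1

Let $\hat f=f+\|\cdot-q\|^2/(2\tau)$ and $\phi_t=\mathbb E\hat f(v_t)$. Fix $j\ge1$, let $u\in X$ be determined by the samples preceding $\hat g_j$, and put $d_t=\mathbb E\|v_t-u\|^2$. Nonexpansiveness of the projection and strong convexity give, for $t\ge j$,

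$$
\phi_t-\mathbb E\hat f(u)\le\frac{td_t-(t+2)d_{t+1}}{4\tau}+\frac{\tau G_0^2}{t+2}.
$$

Put $H_j=\sum_{t=j}^T(t+1)\ge(T-j+1)T/2$ and $\Sigma_j=H_j^{-1}\sum_{t=j}^T(t+1)\phi_t$. Multiplying by $t+1$ and summing yields

$$
\Sigma_j-\mathbb E\hat f(u)\le\frac{j(j+1)d_j-(T+1)(T+2)d_{T+1}}{4\tau H_j}+\frac{2\tau G_0^2}T.\tag{8}
$$

The choice $u=v_j$ gives $\Sigma_j-\phi_j\le2\Omega/T$. For $j<T$ it follows that

$$
\Sigma_{j+1}-\Sigma_j=\frac{j+1}{H_{j+1}}(\Sigma_j-\phi_j)\le\frac{2\Omega}{T(T-j)}.
$$

Hence $\phi_T=\Sigma_T\le\Sigma_1+2\Omega\ell(T)$.

Now take $j=1$ and a deterministic $u$ in (8). Since $T^2\le2H_1\le(T+1)(T+2)$, we obtain $\Sigma_1+d_{T+1}/(2\tau)\le\hat f(u)+2\Omega/T$. Also $d_T-d_{T+1}\le4\tau R_XG_0/T\le2\tau\Omega/T$. Therefore

$$
\phi_T+\frac{d_T}{2\tau}\le\hat f(u)+5\Omega\ell(T).
$$

Use $\phi_T\ge\hat f(\check v)$ and $d_T=\|\check v-u\|^2+\mathbb E\|v_T-\check v\|^2$, and expand the squares. ∎

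### B. Proof of Lemma 2

Write $\mathbf h^o=\mathcal R^T\mathcal R\mathbf h$ for the players' own coordinates and $\mathbf h^e=\mathbf h-\mathbf h^o$ for the estimates. Note that $|\mathbf h|_L=|\mathbf y|_L$. When $\tilde{\mathbb F}$ is single-valued, convexity gives

$$
\Delta_\alpha\ge\big\langle\tilde{\mathbb F}(\mathbf y-\alpha\mathbf h^o)-\tilde{\mathbb F}(\mathbf 1\otimes u+\alpha\mathbf h^o),\mathcal R\mathbf h\big\rangle.\tag{9}
$$

*Case (i).* Convolve all $\mathbb J_i$ with the same mollifier on $\mathbb R^n$. The partial gradients exist almost everywhere and are locally bounded, so they are convolved as well. Averaging the monotonicity inequality over common translations shows that Assumption 3(i) is preserved. By continuity, $\Delta_\alpha$ converges as the mollifier shrinks. We may thus assume that the costs are smooth.

Let $\mathbf M$ be the average Jacobian of $\mathcal R^T\tilde{\mathbb F}$ on the segment joining the two points in (9). Then

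$$
Q(\mathbf v):=\langle\mathbf v,\mathbf M\mathbf v\rangle+\tfrac\rho2|\mathbf v|_L^2\ge0\quad\text{for all }\mathbf v,
$$

and the range of $\mathbf M$ is orthogonal to $\mathbf h^e$. Put $\mathcal H=\langle\mathbf h^o,\mathbf M\mathbf h^o\rangle$, $\mathcal K=\langle\mathbf h^o,\mathbf M\mathbf h^e\rangle$ and $P=Q(\mathbf h)+\varsigma|\mathbf h|_L^2$. For all real $t$,

$$
0\le Q(\mathbf h+t\mathbf h^e)=Q(\mathbf h)+t\big(\mathcal K+\rho\langle L_n\mathbf h,\mathbf h^e\rangle\big)+\tfrac\rho2t^2|\mathbf h^e|_L^2.
$$

The discriminant is nonpositive and $|\mathbf h|_L^2\le P/\varsigma$, so $|\mathcal K|\le C\sqrt P\|\mathbf h\|$. Since $\mathcal H+\mathcal K\le P$, inequality (9) yields

$$
\Delta_\alpha+(\tfrac\rho2+\varsigma)|\mathbf h|_L^2\ge P-2\alpha\mathcal H\ge\tfrac12P-2C\alpha\sqrt P\|\mathbf h\|\ge-2C^2\alpha^2\|\mathbf h\|^2.
$$

*Case (ii).* As in [2], split $\mathbf h=\mathbf 1\otimes a+\mathbf h_\perp$ orthogonally. Put $b=\|\mathbf h_\perp\|$ and $\theta=(\theta_1+\theta_2)^2/(4\eta)$. Adding and subtracting $\mathbb F(u+a)$ gives

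$$
\begin{aligned}
P&:=\langle\tilde{\mathbb F}(\mathbf y)-\mathbb F(u),\mathcal R\mathbf h\rangle+(\tfrac\rho2+\varsigma)|\mathbf h|_L^2\\
&\ge\eta\|a\|^2-(\theta_1+\theta_2)\|a\|b+(\theta+\varsigma\sigma_1)b^2\\
&=(\sqrt\eta\|a\|-\sqrt\theta\,b)^2+\varsigma\sigma_1b^2.
\end{aligned}
$$

We have $\theta,\theta_2\le\rho\sigma_1/2$ and $\theta_2\le2\sqrt{\theta\eta}$. Hence $b$, $\sqrt\eta\|a\|$ and $\theta_2\|\mathbf h\|$ are all at most $C\sqrt P$. By (9), the left side of the claim is at least $P-2\alpha\theta_2\|\mathbf h\|^2\ge-C^2\alpha^2\|\mathbf h\|^2$. ∎

### C. Proof of Theorem 1

We omit the index $k$ where possible. Put

$$
\mathsf a=\Phi(\tilde\psi-\psi),\qquad\mathsf b=\Phi(2\psi-\tilde\psi-\bar\psi),\qquad d=\psi-\bar\psi.
$$

Then $\mathsf a=D\psi+[\mathcal R^Tw;\mathbf c;0;0]$, $\mathsf b\in\mathcal B\bar\psi$ and $\mathsf a+\mathsf b=\Phi d$. For each $k$ the outer iterates are bounded random variables, because the boxes are bounded.

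*One iteration.* A *test point* consists of a state $\psi^\circ$ with $\mathbf y^\circ=\mathbf 1\otimes u$ and $u\in\mathcal X$, together with $g\in\mathbb F(u)$ and $\mathsf b^\circ\in\mathcal B\psi^\circ$. Define

$$
\mathsf a^\circ=D\psi^\circ+[\mathcal R^Tg;\mathbf c;0;0],\qquad V_k^\circ=\|\tilde\psi_k-\psi^\circ-\Phi^{-1}\mathsf a^\circ\|_\Phi^2.
$$

Expanding the update $\tilde\psi^+=\tilde\psi-2\gamma d$ gives

$$
\begin{aligned}
\frac{V_k^\circ-V_{k+1}^\circ}{4\gamma}={}&(1-\gamma)\|d\|_\Phi^2+\langle\mathsf b-\mathsf b^\circ,\bar\psi-\psi^\circ\rangle\\
&+\langle\mathsf a-\mathsf a^\circ,\psi-\psi^\circ\rangle+\langle\mathsf a^\circ+\mathsf b^\circ,\bar\psi-\psi^\circ\rangle.
\end{aligned}
$$

The second term is at least $\frac\rho2|\bar{\mathbf y}|_L^2$. Since $\gamma\le\bar\gamma<1$, the first two terms sum to at least $\varsigma|\mathbf y|_L^2$ for a constant $\varsigma>0$. The third is at least $\langle w-g,\mathcal R\mathbf y-u\rangle+\frac\rho2|\mathbf y|_L^2$. Thus

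$$
4\gamma\langle\mathsf a^\circ+\mathsf b^\circ,\bar\psi-\psi^\circ\rangle\le V_k^\circ-V_{k+1}^\circ-4\gamma Z(\mathbf y,w),\tag{10}
$$

where $Z(\mathbf y,w)=\langle w-g,\mathcal R\mathbf y-u\rangle+(\frac\rho2+\varsigma)|\mathbf y|_L^2$.

The third block of (1) forces consensus in $\mathbf y^*$, so $\psi^*$ gives a test point with $\mathsf a^\circ+\mathsf b^\circ=0$. Write $V_k$ for its $V_k^\circ$, and put $\ell_k=\ell(T_k)$.

*The inner error.* Let $\check{\mathbf y}=\mathbb E_k\mathbf y$, $\check w=\mathbb E_kw$ and $e_k=\mathcal R(\mathbf y-\check{\mathbf y})$. The estimates $y_i^{-i}$ are $\mathcal F_k$-measurable. Lemma 1, tested at the mean, gives $\mathbb E_k\|e_k\|^2\le C(1+V_k)\ell_k$.

Next put $\mathbf h=\check{\mathbf y}-\mathbf 1\otimes u$. Test Lemma 1 at $\check y_i^i-\alpha h_i^i\in\mathcal X_i^B$, and apply the subgradient inequality for $g_i$ at $u_i+\alpha h_i^i$. For $0<\alpha\le1$ this gives

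$$
Z(\check{\mathbf y},\check w)\ge\Delta_\alpha+(\tfrac\rho2+\varsigma)|\check{\mathbf y}|_L^2-C(1+V_k)\ell_k/\alpha.\tag{11}
$$

Since $\|\mathbf h\|^2\le C(1+V_k)$, Lemma 2 with $\alpha=\ell_k^{1/3}/4$ bounds the right side below by $-C(1+V_k)\ell_k^{2/3}$.

Let $\tau$ be the diagonal matrix with blocks $\tau_{1i}I_{n_i}$. Substituting $\mathbf y=\check{\mathbf y}+\mathcal R^Te_k$ and $w=\check w-\tau^{-1}e_k$, we obtain

$$
-Z(\mathbf y,w)\le C(1+V_k)\ell_k^{2/3}+C\|e_k\|^2+\langle e_k,\pi_k\rangle+\langle e_k,g-\tau^{-1}u\rangle.\tag{12}
$$

Here $\pi_k$ is $\mathcal F_k$-measurable and does not depend on the test point. At $\psi^*$, inequalities (10) and (12) give

$$
1+\mathbb E_kV_{k+1}\le(1+C\gamma_k\ell_k^{2/3})(1+V_k).
$$

By (3), $\mathbb EV_k\le C$ for all $k\le K$.

*The gap.* For $u\in\tilde{\mathcal X}$ and $g\in\mathbb F(u)$, take $\boldsymbol\lambda^\circ=0$, $\boldsymbol\mu^\circ=0$ and $\mathsf b^\circ=D\psi^\circ$. Let $\mathbf z^\circ$ be the least-norm solution of

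$$
B_m\mathbf z^\circ=\Lambda u-\mathbf c+\tfrac1N\mathbf 1\otimes(\bar c-Au).
$$

It exists because the blocks on the right sum to zero. For these test points, $V_0^\circ$ is uniformly bounded and

$$
\mathsf a^\circ+\mathsf b^\circ=[\mathcal R^Tg;\tfrac1N\mathbf 1\otimes(\bar c-Au);0;0].
$$

As $\bar{\boldsymbol\lambda}\ge0$, summing (10) and using (12) gives $4\Gamma_K\langle g,\hat x_K-u\rangle\le\Xi$, where

$$
\Xi=C+C\sum_{k<K}\gamma_k\big[(1+V_k)\ell_k^{2/3}+\|e_k\|^2\big]+4\sum_{k<K}\gamma_k\langle e_k,\pi_k\rangle+C\Big\|\sum_{k<K}\gamma_ke_k\Big\|.
$$

This variable does not depend on $(u,g)$, and the same summation at $\psi^*$ shows that $\Xi\ge0$. The $e_k$ are martingale differences, so (3) gives $\mathbb E\Xi\le C$. This bounds the first term of $\mathrm{Err}$.

*Feasibility.* Clearly $\hat x_K\in\mathcal X$. Sum the $\boldsymbol\lambda$-blocks of $\Phi d=\mathsf a+\mathsf b$ over the players. The graph terms cancel, and the normal vectors to the orthant are nonpositive. The sum is therefore at most $\bar c-\frac12A\mathcal R(\mathbf y+\bar{\mathbf y})$ componentwise.

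Hence $A\mathcal R\bar{\mathbf y}-\bar c\le\mathcal Ld$ for a fixed linear map $\mathcal L$. Since $2\sum_{k<K}\gamma_kd_k=\tilde\psi_0-\tilde\psi_K$ and $\mathbb EV_K\le C$, we get $\mathbb E\|(A\hat x_K-\bar c)_+\|\le C/\Gamma_K$. ∎

For Remark 1, take $\alpha=1$ in (11) and note that $\Delta_1=0$.

### D. Proof of Lemma 3

Let $\tau,\tau'$ be the steps of the owner and of the other player. After changing the sign of the edge multiplier if necessary, the blocks $\Phi_0,D_0$ for this coordinate satisfy

$$
\Phi_0+D_0=\begin{bmatrix}1/\tau&0&0\\0&1/\tau'&0\\-1&1&1/\tau_3\end{bmatrix},\qquad
D_0=\frac12\begin{bmatrix}\rho&-\rho&1\\-\rho&\rho&-1\\-1&1&0\end{bmatrix}.
$$

With $\mathbf i=(1,0,0)^T$, an iteration reads

$$
(\Phi_0+D_0)\psi=\Phi_0X-w\mathbf i,\qquad(\Phi_0+D_0)\bar\psi=\Phi_0(2\psi-X)-\nu\mathbf i,\qquad X^+=X+2\gamma(\bar\psi-\psi).
$$

In the free case $\nu=0$. In the pinned case $\nu$ is determined by $\bar\psi_1=0$. In either case $X^+=(1-\gamma)X+\gamma(PX+w\mathbf b)$ for a fixed matrix $P$ and vector $\mathbf b$.

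For a free coordinate, define $\sigma=\mathbf e^T\Phi_0X/\mathbf e^T\Phi_0\mathbf e$. We have $\Phi_0(\psi-\bar\psi)=D_0(\psi+\bar\psi)+w\mathbf i$ and $\mathbf e^TD_0=0$, so $\sigma^+=\sigma-\kappa\gamma w$. In particular, $P$ preserves $\ker\sigma$. If $X=\mathbf e$ and $w=0$, then $\psi=\bar\psi=\mathbf e$. This gives $P\mathbf e=\mathbf e$ and, by linearity, the bounds on the entries in (a).

We claim that $P$ has spectral radius less than one on $\ker\sigma$ in the free case, and on the whole space in the pinned case. Let $w=0$, and suppose that $PX=\varpi X$ over $\mathbb C$ with $|\varpi|\ge1$. Expanding the two reflections gives

$$
\|PX\|_{\Phi_0}^2=\|X\|_{\Phi_0}^2-2\rho|\psi_1-\psi_2|^2-2\rho|\bar\psi_1-\bar\psi_2|^2.
$$

Hence $\psi=(a,a,\mu)$ and $\bar\psi=(a',a',\mu')$. Moreover,

$$
(\Phi_0-D_0)\psi=(\Phi_0+D_0)\bar\psi+\nu\mathbf i,\qquad(\Phi_0-D_0)\bar\psi-\nu\mathbf i=\varpi(\Phi_0+D_0)\psi.
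$$

The third rows give $\mu=\mu'=\varpi\mu$. The second rows give $a'=a+\tau'\mu$ and $\varpi a=a'+\tau'\mu$. If $\mu\ne0$, then $\varpi=1$ and $2\tau'\mu=0$, which is impossible. Thus $\mu=0$, $a'=a$ and $X=a\mathbf e$. Either $\sigma=0$ or $\bar\psi_1=0$ now forces $X=0$, proving the claim.

Choose norms in which these maps are strict contractions. This proves (a).

For (b), put $\mathbf f=\Phi_0^{-1}\mathbf i$, so that $f_1>0$. The state $X=w\mathbf f$ gives $\psi=\bar\psi=0$ and is stationary. Therefore

$$
X^+-X=\gamma(P-I)(X-w\mathbf f).
$$

Since $\tau=1$, we also have $q-\omega=\mathbf i^T\Phi_0(X-\omega\mathbf f)$ for every $\omega$. All of (b) follows, with $\varphi=\mathbf i^T\Phi_0(P-I)^{-1}$. ∎

### E. Proof of Lemma 4

We study the recursion without box projections and with $s,r$ free, and check at the end that it agrees with Algorithm 1. Without projection, (2) gives

$$
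v_t=q-\tau(Wg)_t\quad(t\ge1),\qquad w=(Wg)_T,\tag{13}
$$

where $\tau$ and $T$ are those of the owner. Let $s'$ and $r'$ be the estimates used in Step 1. Then

$$
\begin{aligned}
g_t^s&=\delta[\vartheta p_t+\vartheta^2(s_t-r')+\vartheta^4s_t+(s_t-3)_+],\\
g_t^p&=\xi_t-\beta+\delta[h(p_t)+\vartheta(s_t-2r')],\\
g_t^r&=\delta[\vartheta^2(r_t-s')+\vartheta^4r_t].
\end{aligned}\tag{14}
$$

Suppose that $|\sigma^s|,|\sigma^r|\le5$, $\mathcal E\le1$ and $\|X^p\|\le\beta^2$ up to iteration $k<k_*$. These bounds hold initially.

Take $\vartheta_0\le\beta^{-2}$. By (13) and (14), the maximum $H$ of $|s_t|$, $|r_t|$ and $|p_t|/\beta^2$ over any finite initial range of $t$ satisfies $H\le C+C\delta H$. Hence $H\le C$. Using $\delta\beta^2\le1$, we get

$$
|g_t^s|+|g_t^r|\le C\delta,\qquad|g_t^p+\beta|\le C.
$$

Iterating Lemma 3, with $\omega=-\beta$ in part (b), gives the claimed bounds on $\mathcal E$ and $X^p$ at time $k+1$. For large $\beta$ and small $\delta$, they imply $\mathcal E\le1$ and $\|X^p\|\le\beta^2$. Lemma 3(a) and (13) also give the statements about distance $1/10$.

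It remains to confine $\sigma^s$ and $\sigma^r$. For small $\vartheta_0$, (14) shows the following.

- If $\sigma^s\ge3.5$, then every $g_t^s>0$, so $\sigma^s$ decreases. Hence $\sigma^s\le4$ persists.
- If $\sigma^r\ge4.5$, then $r_t\ge4.4>s'$, so $\sigma^r$ decreases. Hence $\sigma^r\le5$ persists.
- If $\sigma^r\le1/4$, then $U\ge1$ gives $r_t-s'\le-0.3$, so $\sigma^r$ increases. Hence $\sigma^r\ge0$ persists.
- Finally, $U\ge1$ gives $\sigma^s\ge-4$, so the next value of $\sigma^s$ exceeds $-5$.

This closes the induction. If $R$ is a sufficiently large multiple of $\beta^2$, the omitted projections are inactive, and the recursion is that of Algorithm 1. ∎

### F. Proof of Lemma 5

*Initial values.* In a critical iteration, $\sigma^s\le U<1.9$, so the term $(s_t-3)_+$ in (14) vanishes. Each earlier iteration changed $U$ by at most $C\delta\gamma$, so $\Gamma_k\ge c/\delta$. For small $\delta$ and $\vartheta_0$, Lemma 4 therefore gives $\mathcal D\le C$, with $C$ independent of $\beta$.

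Put $\zeta=q^p-\omega$, so that $|\zeta|\le C\mathcal D$. Since $p_0=\omega f_1+O(\mathcal D)$, a large $\beta$ ensures

$$
1\le\zeta-p_0\le C\beta.\tag{15}
$$

*Moment bounds.* Let $\iota=(1,0,0,\dots)$ and $\chi=W\xi$. By (13) and (14), as sequences indexed by $t\ge0$,

$$
p=(p_0-\zeta)\iota+\zeta-\chi+\pi,\qquad\pi=-\delta W[h(p)+\epsilon],\tag{16}
$$

where $\epsilon_t=\vartheta(s_t-\sigma^s)-2\vartheta(r'-\sigma^r)$. They also give

$$
\begin{gathered}
|s_t-\sigma^s|\le C(\mathcal E+\vartheta^2)+\vartheta(W|p|)_t,\\
|r_t-\sigma^r|+|r'-\sigma^r|+|s'-\sigma^s|\le C(\mathcal E+\vartheta^2).
\end{gathered}\tag{17}
$$

Put $M_t=(t+1)^{-1/2}+\mathcal D+\delta^{-2}\vartheta^3$, so that $M=M_T$. Then $\vartheta(\mathcal E+\vartheta^2)\le\delta^2M_t$, and $W$ maps the sequence $(M_t)$ to a sequence bounded by $(2M_t)$. For $t\ge1$,

$$
\|\chi_t\|_2^2=\frac{2(2t+1)}{3t(t+1)}\le\frac2{t+1}.
$$

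Take $\vartheta_0^2\beta\le\delta^2$. We claim that

$$
\|p_t\|_2\le C\beta M_t,\qquad\vartheta\|s_t-\sigma^s\|_2+\|\epsilon_t\|_2\le C\delta^2M_t,\qquad\|\pi_t\|_2\le C\sqrt\delta M_t.\tag{18}
$$

Indeed, suppose $\|\pi_j\|_2\le M_j$ for $j<t$. Then (15)–(17) give the first two bounds for $j<t$. Hence $\|\pi_t\|_2\le C\delta\beta M_t\le C\sqrt\delta M_t\le M_t$. Since $\pi_0=0$, induction proves (18).

*Proof of (5).* By (14),

$$
\frac{w^s+w^r}{\delta\vartheta}=(Wp)_T+\vartheta\big[(Ws)_T-s'+(Wr)_{T'}-r'\big]+\vartheta^3\big[(Ws)_T+(Wr)_{T'}\big],
$$

where $T'=T_{2,k}$. Both parts of (5) follow from (17) and (18).

*Proof of (6).* We have $w^p-\omega=\chi_T-\pi_T$ and $\|w^s\|_2+\|w^r\|_2\le C\delta\vartheta(\beta M+\vartheta)$. Thus

$$
I:=|w^p-\omega|+\delta^{-2}\vartheta(|w^s|+|w^r|)
$$

satisfies $\|I\|_2\le CT^{-1/2}+C\sqrt\delta M$. Lemma 3 gives $|\omega^+-\omega|\le C\gamma I$, and then

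$$
\mathcal D^+\le(1-c\gamma)\mathcal D+C\gamma I,\qquad|\mathcal D^+-\mathcal D|\le C\gamma(\mathcal D+I).
$$

This proves (6). Enlarge $C_1$ so that $|\zeta|\le C_1\mathcal D$.

*The bias.* Put $e_t=\mathbb E_k|\zeta-\chi_t|-|\zeta|$. Then $e_0=0$, $0\le e_t\le\sqrt{2/(t+1)}$, and $\mathbb E_kh(\zeta-\chi_t)=h(\zeta)+e_t$. As $h$ is $4$-Lipschitz, (16) and (18) give

$$
\mathbb E_k[h(p_t)+\epsilon_t]=h(\zeta)+e_t+O(\beta)\iota_t+O(\sqrt\delta M_t).
$$

Also, by (16),

$$
\mathbb E_k[p_T-(Wp)_T]=\frac{2(\zeta-p_0)}{T(T+1)}+\delta\big((W^2-W)\mathbb E_k[h(p)+\epsilon]\big)_T.
$$

For any sequence $a$, exchanging the order of summation gives $((W^2-W)a)_T=\sum_{j<T}k_{T,j}a_j$, where

$$
k_{T,j}=\frac{2(j+1)}{T(T+1)}\Big(2\sum_{t=j+1}^{T-1}\frac1t-1\Big),\qquad\sum_{j<T}k_{T,j}=-\frac2{T(T+1)}.
$$

Write $\Psi_T(\zeta)=\sum_{j<T}k_{T,j}e_j$. Using (15), we conclude that

$$
\mathbb E_k[p_T-(Wp)_T]\ge\frac2{T(T+1)}+\delta\Psi_T(\zeta)-C\delta\beta\frac{1+\ln T}{T^2}-C\delta^{3/2}M.\tag{19}
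$$

*The limit of $\Psi_T$.* Let $Z$ be normal with mean $0$ and variance $4/3$. Define

$$
\phi(x,u)=\mathbb E|x-Z/\sqrt u|-|x|,\qquad k(u)=2u(2\ln(1/u)-1),\qquad\Psi(x)=\int_0^1k(u)\phi(x,u)\,du.
$$

We claim that

$$
\sup_\zeta\big|\sqrt T\,\Psi_T(\zeta)-\Psi(\zeta\sqrt T)\big|\to0\qquad(T\to\infty).\tag{20}
$$

By Lindeberg's theorem, $\sqrt j\chi_j$ converges in law to $Z$. The second moments are bounded, so it also converges in the Wasserstein-1 distance.

Fix $u_0\in(0,1)$. For $j>u_0T$, both $\sqrt Te_j-\phi(\zeta\sqrt T,j/T)$ and $Tk_{T,j}-k(j/T)$ tend to zero, uniformly in $j$ and $\zeta$. On $[u_0,1]$, the functions $\phi(x,\cdot)$ are bounded and Lipschitz uniformly in $x$, so the Riemann sums converge uniformly.

For $1\le j\le u_0T$, put $u=j/T$. Then $|k_{T,j}|\sqrt Te_j\le CT^{-1}\sqrt u(1+\ln(1/u))\le C/T$. These terms contribute $O(u_0)$, as does the integral over $[0,u_0]$. Letting $u_0\to0$ proves (20).

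The kernel $k$ has integral zero. It is positive on $(0,e^{-1/2})$ and negative on $(e^{-1/2},1]$. For each $x$, the function $\phi(x,\cdot)$ is strictly decreasing. Hence

$$
\Psi(x)=\int_0^1k(u)\big[\phi(x,u)-\phi(x,e^{-1/2})\big]\,du>0.
$$

By dominated convergence, $\Psi$ is continuous.

*Proof of (7).* Set $K_0=8C_1^2/c_1$ and $c_0=\min_{|x|\le K_0}\Psi(x)>0$. Then $\Psi(x)\ge c_0(1-|x|/K_0)$ for all $x$. By (20), there is $T_0$, depending on $\beta$ but not on $\delta$ or $\vartheta$, such that for $T\ge T_0$ the first three terms in (19) sum to at least

$$
\delta c_0\big(\tfrac12T^{-1/2}-|\zeta|/K_0\big).
$$

For $T<T_0$ the same bound holds once $\delta$ is small, because $|\Psi_T|\le C$ and the first term of (19) does not contain $\delta$. This gives (7) with $a_0=c_0/(4C_1)$. ∎

### G. Proof of Theorem 2

Constants $c',C'$ may now depend on $\beta$ and $\delta$, but not on $\vartheta$ or the schedule. Define

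$$
Y=U+\kappa\delta\vartheta\big(\varphi(X^p)-\delta a_0\mathcal D\big),\qquad\Delta=Y^+-Y.
$$

By Lemmas 3 and 4, $|Y-U|\le C'\vartheta\le0.1$ for $k\le k_*$, and $|\Delta|\le C'\gamma$ for $k<k_*$.

*Drift in a critical iteration.* Here $M\le C'$, and (14) gives $|\Delta|\le C'\vartheta$. Since $q^p-w^p=p_T$, Lemma 3 gives

$$
\Delta=\kappa\gamma(\delta\vartheta p_T-w^s-w^r)-\kappa\delta^2\vartheta a_0(\mathcal D^+-\mathcal D).
$$

Lemma 5 yields $\|\Delta\|_2\le C'\vartheta\gamma M$ and, for small $\delta$,

$$
\mathbb E_k\Delta\ge\kappa\delta^2\vartheta\gamma\Big[a_0\big(C_1T^{-1/2}+\tfrac12c_1\mathcal D\big)-C\sqrt\delta M\Big]\ge\vartheta\gamma(c'M-C'\vartheta^3).
$$

Put $\lambda_0=c_2/\vartheta$, where $c_2>0$ is small and independent of $\vartheta$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we obtain

$$
\mathbb E_ke^{-\lambda_0\Delta}\le1+c_2\gamma\big(C'\vartheta^3-\tfrac12c'M\big).
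$$

Since $M\ge(T+1)^{-1/2}$, the last bracket can be positive only when $\vartheta^6T$ exceeds a positive constant. There is therefore a constant $C_2$, independent of $\vartheta$, such that

$$
\mathbb E_ke^{-\lambda_0\Delta}\le\exp(C_2\vartheta^9\gamma T).\tag{21}
$$

*The hitting probability.* Let $S_k=\sum_{j<k}\gamma_jT_{1,j}$ and $V_k=\exp(-\lambda_0Y_k-C_2\vartheta^9S_k)$. In a critical iteration, (21) gives $\mathbb E_kV_{k+1}\le V_k$. In any other iteration $k<k_*$, both $Y_k$ and $Y_{k+1}$ are at least $1.6$, so

$$
V_{k+1}\le V_k+C'\lambda_0\gamma_ke^{-1.6\lambda_0}.
$$

Stop at the first $k$ with $k=k_*$ or $S_{k+1}>S$. This is a stopping time, because $S_{k+1}$ is $\mathcal F_k$-measurable. The preceding $\gamma_k$ sum to at most $S$. The stopped process thus has expectation at most $(1+C'\lambda_0S)e^{-1.6\lambda_0}$ at all times.

Choose $\vartheta=c_3S^{-1/10}$, with $c_3\le\vartheta_0$ and $C_2c_3^{10}\le0.1c_2$. On the event $\{k_*<\infty,\ S_{k_*}\le S\}$, the process stops at $k_*$ with $Y_{k_*}\le1.1$, and so $V_{k_*}\ge e^{-1.2\lambda_0}$. By Fatou's lemma, this event has probability at most

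$$
(1+C'\lambda_0S)e^{-0.4\lambda_0}.
$$

As $\lambda_0=(c_2/c_3)S^{1/10}$, a small $c_3$ makes this at most $e^{-S^{1/10}}$ for all $S\ge1$.

*The error.* Outside that event, $S_k\le S$ implies $k<k_*$. By Lemma 4, every $x=(s,p,r)\in\mathcal C_S$ then has $s+r\ge0.8$, and hence $\|x\|\ge1/2$.

At the feasible point $u=(0.2,0,0.2)$,

$$
\mathbb F(u)=(0.2\delta\vartheta^4,\ -\beta-0.2\delta\vartheta,\ 0.2\delta\vartheta^4).
$$

Since $\mathrm{dist}(x,\mathcal X)\ge|p|$, it follows that

$$
\mathrm{Err}(x)\ge(0.08\delta\vartheta^4-2\beta|p|)_++|p|\ge\frac{0.04\,\delta\vartheta^4}\beta=\frac{0.04\,\delta c_3^4}{\beta}\,S^{-2/5}.\qquad∎
$$
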